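\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{How Much Must a Dataset Encoding Leak?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dataset encoding is meant to hide $n$ training examples while still allowing a model to be learned from them. Carlini et al.\ showed that an adversary can distinguish the encodings of two neighboring, cleanly labeled datasets with advantage $\Omega(1/n)$, and suggested that the dimension $d$ might improve this bound. For $d$-dimensional linear classifiers over symmetric data, we give an efficient attack with advantage $\Omega\big(d/(n\sqrt{\min\{d,\log(2+n/d)\}})\big)$ against every encoder that permits $51\%$ accuracy. We then construct encoders showing that this bound, including its square-root factor, is optimal. For Gaussian halfspaces learned to error $\eps$, the attack achieves the same bound with $\eps n$ in place of $n$, and our encoder matches it once $\eps n\ge Cd^4$.
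\end{abstract}

\section{Introduction}

A data owner who wants someone else to train a model may try to disguise the training set before handing it over. The disguised set has to keep whatever is needed for learning, and should reveal little about any one record.

Carlini et al.~\cite{carlini} formalized this approach and proved that it cannot reach cryptographic security. If a nontrivial class can be learned from the encoding, then some pair of datasets that differ in one record can be told apart with advantage $\Omega(1/n)$. An advantage of $1/n$ might well be tolerable, however, and their bound is the same for a class of four concepts as for a model with a million parameters. They left open whether the dimension can be brought into it.

We show that it can, and we find the optimal dependence. Our \textbf{attack} gains a factor almost linear in the dimension, in the same security game and for a fixed, known data distribution. Our \textbf{encoder} shows that no larger gain is possible. It also shows that the obvious defense, publishing a small random subsample, is not optimal.

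\subsection{The Dataset Encoding Problem}

An encoder $E$ maps a labeled dataset $S$ to a public string $E(S)$, from which a learner $L$ computes a classifier. Both may be randomized and inefficient, and both may depend on the data distribution.

\paragraph{Adversary objective.} The adversary submits two datasets labeled by one concept. They differ in a single record, and even there the labels agree. It sees the encoding of one of them and has to say which.

\paragraph{Main question.}
\begin{quote}
\emph{As a function of the sample size, the dimension and the accuracy, how small can an encoder make the adversary's advantage?}
\end{quote}

\subsection{Results}

The answer is expressed by the function
\[
\Gamma(d,n)=\frac{d}{n\sqrt{\min\{d,\ \log(2+n/d)\}}}.
\]

\paragraph{Limits of privacy in dimension $d$.} Our first result covers halfspaces over any symmetric feature distribution, with the dimension measured as in Definition~\ref{def:dim}.

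\begin{theorem}[Informally stated -- a barrier that grows with the dimension]\label{inf1}
Suppose a protocol learns $d$-dimensional halfspaces over a symmetric distribution with $51\%$ accuracy. Then an efficient adversary has advantage $\Omega(\Gamma(d,n))$. For all $d\ge2$ and $n\ge Cd$, some such problem and protocol allow only advantage $O(\Gamma(d,n))$.
\end{theorem}

The advantage is therefore constant when $n=O(d)$, and it is $\Omega(d/(n\sqrt{\log d}))$ when $n$ is polynomial in $d$. It is always $\Omega(\sqrt d/n)$.

\paragraph{The rate for Gaussian halfspaces.} For Gaussian data we also determine the cost of higher accuracy.

\begin{theorem}[Informally stated -- Gaussian halfspaces]\label{inf2}
Every protocol that learns halfspaces under $N(0,I_d)$ to error $\eps$ admits an efficient attack with advantage $\Omega(\Gamma(d,\eps n))$. When $\eps n\ge Cd^4$, the best protocol limits the advantage to $\Theta(\Gamma(d,\eps n))$.
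\end{theorem}

Subsampling gives advantage $O(d/(\eps n))$. So for Gaussian data with $Cd\le\eps n<Cd^4$ we leave a gap of at most $O(\sqrt{\log d})$.

\subsection{Related Work}

The closest result is Theorem~3 of~\cite{carlini}. We use its security game, and its idea of moving between two concepts through records that are consistent with both. Xiao, Suh and Devadas~\cite{xiao} give further possibility and impossibility results for learnable encodings. Other work bounds how well encodings can be inverted~\cite{maeng,hwang}, or reconstructs training data in convex optimization under a distribution chosen by the attacker~\cite{levi}. We know of no earlier tight dimension-dependent bound for the game studied here.

Our attack belongs to the fingerprinting family~\cite{buv,dssuv}, in which integration by parts and the divergence theorem are established tools~\cite{cwz,lt}. Fingerprinting bounds are usually stated for differential privacy with additive term $O(1/n)$; see~\cite{gkmn} for halfspaces. A bound on the advantage is purely additive, and here it is much larger than $1/n$, so an encoder may expose many records completely. The private Assouad method~\cite{asz} does tolerate large additive terms. But flipping one coordinate of a normal vector in $\{\pm1\}^d$ relabels about a $1/\sqrt d$ fraction of Gaussian data, so its direct application gives only $\sqrt d/n$. We get past this by projecting the fingerprinting statistic onto an intersection of slabs. The factor $\sqrt{\log(n/d)}$ is familiar from volume bounds for such intersections~\cite{bp}.

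Differentially private learners for Gaussian halfspaces appear in~\cite{rss}; their privacy cost is linear in $d$, up to logarithmic factors. Our encoder combines propose-test-release~\cite{dl} with Topkis's argument on supermodular maximization~\cite{topkis}. Stabilizing an algorithm by passing to large subsets and averaging over thresholds is an idea from~\cite{bhs,lrss}.

\section{Privacy with Dataset Encoding: Definitions}

\subsection{Learning with an Encoding}

\paragraph{Notation.} Instances lie in a standard Borel space $X$, and labels are $\pm1$. A problem $(\cD,\cC)$ consists of a distribution on $X$ and a concept class. We write $\cD_c$ for the law of $(x,c(x))$ with $x\sim\cD$. The \emph{risk} of $h$ is $\Pr_{x\sim\cD}[h(x)\ne c(x)]$. Datasets are sequences, which covers encoders that ignore order. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\varphi$ is the standard normal density.

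\begin{definition}[Accuracy]
A protocol $(E,L)$ on $n$ records is $(\eps,\delta)$-accurate if, for each $c\in\cC$ and $S\sim\cD_c^n$, the risk of $L(E(S))$ exceeds $\eps$ with probability at most $\delta$.
\end{definition}

\begin{definition}[Linear dimension]\label{def:dim}
A problem has \emph{linear dimension at least $d\ge1$} if there is a feature map $u$ from $X$ to the unit sphere of some $\R^m$ such that:
\begin{enumerate}
\item $\cC$ contains $c_w(x)=\sign\ip w{u(x)}$ for almost every $w\in\R^m$;
\item $u(x)$ and $-u(x)$ have the same law, and this law is not supported on a line;
\item $\Ex[u(x)u(x)^\top]\preceq I/d$.
\end{enumerate}
\end{definition}

\paragraph{Examples.}
(i) Let $c_1,c_2$ be balanced concepts that are neither almost surely equal nor almost surely opposite, and let $\cC$ contain $\pm c_1,\pm c_2$. This is the setting of~\cite{carlini} for a class closed under complement. The map $u=\frac12(c_1+c_2,c_1-c_2)$ works with $d=1$. Condition~2 is what balance becomes in our setting.

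(ii) Let $\cD$ be any symmetric distribution on $\R^d$, $d\ge2$, that gives no mass to proper subspaces. There is an invertible matrix $P$ such that $u(x)=Px/|Px|$ has $\Ex[uu^\top]=I/d$~\cite{blyz}. Hence homogeneous halfspaces have linear dimension at least $d$. The \emph{Gaussian problem} is the case $\cD=N(0,I_d)$, with $u(x)=x/|x|$.

(iii) Apply (ii) to the vector of monomials of an odd degree $r$ in $p\ge2$ variables. Under any symmetric density, polynomial threshold functions of degree $r$ then have linear dimension at least $\binom{p+r-1}{r}$.

\subsection{Threat Model}

\begin{definition}[Distinguishing game, after {\cite[Definition 4]{carlini}}]\label{def:game}
A randomized adversary chooses $c\in\cC$ and datasets $S_0,S_1$ of size $n$. Both are labeled by $c$, they have the same sequence of labels, and they differ in at most one position. A fair coin selects one of them. The adversary receives its encoding and guesses the coin. Its \emph{advantage} is its success probability minus $1/2$.
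\end{definition}

By condition~2 there is a random \emph{mirror pair} $(x,x^*)$ with both marginals $\cD$ and $u(x^*)=-u(x)$. In examples (ii) and (iii) it is $(x,-x)$, and in (i) it is found by rejection sampling. Our adversary can sample mirror pairs and evaluate $u$. We work with real arithmetic.

An encoder is \emph{$\alpha$-stable} if changing any one record of any dataset moves its output by at most $\alpha$ in total variation. This is $(0,\alpha)$-differential privacy, and it limits every adversary to advantage $\alpha/2$.

\section{Optimal Barriers for Privacy with Dataset Encoding}

We now state the results formally. Sections~\ref{sec:attack} and~\ref{sec:encoder} describe the constructions, and Appendix~\ref{sec:proofs} contains the proofs.

\begin{theorem}[Formal statement of the barrier in Theorem~\ref{inf1}]\label{thm:general}
Let $(\cD,\cC)$ have linear dimension at least $d$, and let $0<\gamma<1/2$. If $(E,L)$ has expected risk at most $1/2-\gamma$ for every $c\in\cC$, then an adversary wins the game of Definition~\ref{def:game} with advantage $\gtrsim\Gamma(\gamma^2d,n)$. It runs $L$ once, evaluates the resulting classifier $\lceil4d^2/\gamma\rceil$ times, and solves at most one convex quadratic program.

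In particular, $(0.49,0.01)$-accuracy gives advantage $\gtrsim\Gamma(d,n)$. For every fixed $\delta<1$ and all $d\ge d(\delta)$, even $(0.49,\delta)$-accuracy gives advantage $\Omega_\delta(\Gamma(d,n))$.
\end{theorem}

\paragraph{Discussion.} Example (i) recovers the rate $\Omega(1/n)$ of~\cite{carlini}. As in that paper, the distribution is fixed in advance and the learner may be improper. Unlike theirs, our adversary uses its knowledge of the shared records when it guesses, which the game allows.

\begin{theorem}[Formal statement of the barrier in Theorem~\ref{inf2}]\label{thm:gauss}
Let $d\ge3$ and $0<\eps\le0.49$. Every $(\eps,0.01)$-accurate protocol for the Gaussian problem admits an adversary with advantage $\gtrsim\Gamma(d,\eps n)$. It runs $L$ once, evaluates the classifier $O(d^2)$ times, and otherwise takes expected time polynomial in $n$, $d$ and $1/\eps$.
\end{theorem}

\paragraph{Discussion.} An $(\eps_p,\delta_p)$-differentially private learner is $\alpha$-stable for $\alpha=\eps_p+\delta_p$. If $\alpha\le1/2$, it therefore needs $n\gtrsim d/(\eps\alpha\sqrt{\min\{d,\log(1/\alpha)\}})$ Gaussian examples, with no assumption relating $\delta_p$ to $n$.

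\begin{theorem}[Matching encoders]\label{thm:upper}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] If $d\ge3$, $0<\eps\le0.49$ and $\eps n\ge Cd^4$, the Gaussian problem has an $(\eps,0.01)$-accurate protocol whose encoder is $C\,\Gamma(d,\eps n)$-stable.
\item[(b)] For all integers $d\ge2$ and $n\ge Cd$, some problem of linear dimension at least $d$ has a $(0.49,0.01)$-accurate protocol whose encoder is $C\,\Gamma(d,n)$-stable.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.} These encoders withstand unbounded adversaries who may mislabel the data at will. In these ranges, then, restricting the adversary to clean labels, equal labels and polynomial time changes the optimal advantage by only a constant factor. We do not claim that the encoders are efficient.

\section{An Attack on Arbitrary Encoders}\label{sec:attack}

\subsection{Attack Overview}

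Fix $n$ mirror pairs and let the target vector $w$ move. The dataset changes only when $w$ crosses a \emph{wall}, that is, a hyperplane orthogonal to one of the features. An accurate classifier has to follow $w$, so its distribution has to jump at the walls. The attack measures one jump, in three stages.
\begin{enumerate}
\item \textbf{Choose the challenge} next to a random wall.
\item \textbf{Summarize the classifier} by a vector of length $O(\sqrt d)$.
\item \textbf{Clip this vector} so that it has small inner product with every record, and guess using its inner product with the challenged record.
\end{enumerate}

The parameters are $d$, $\gamma$ and a center $w_0\in\R^m$. Put
\[
b(x)=\ip{w_0}{u(x)},\qquad \omega(b)=(1+|b|)e^{-b^2/2},\qquad \beta=\Ex_{x\sim\cD}\,\omega(b(x)),
\]
and let $\cD'$ be $\cD$ conditioned on $|b(x)|\le\gamma$. For Theorem~\ref{thm:general} we take $w_0=0$, so that $\beta=1$ and $\cD'=\cD$. We always write $\xi=w-w_0$.

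\subsection{Choosing the Challenge}

\paragraph{Outputs:} A concept and datasets $S_0,S_1$.

\paragraph{Method:} Draw $i\in[n]$ and signs $\sigma,y_1,\dots,y_n$ uniformly. Draw independent mirror pairs $(x_j,x_j^*)$, where the law of the $i$th pair is reweighted by $\omega(b(x_i))/\beta$. Let $u_j=u(x_j)$ and $b_j=b(x_j)$, and let $\cH_j=u_j^\perp$ be the $j$th wall. For $v$ on no wall, let $S(v)$ be the dataset whose $j$th record is the member of the $j$th pair that $c_v$ labels $y_j$, together with that label.

Fix in advance two mirror pairs whose features are not parallel. The \emph{neutral pair} is the first of them whose features are not $\pm u_i$.

Draw $w$ from $N(w_0,I)$ conditioned on $w\in\cH_i$. Put $w'=w+\eta\sigma u_i$, where $\eta>0$ is uniform in an interval so short that no label changes on the neutral pair, or on any pair with a different wall. Almost surely such an interval exists. The law of $w'$ is absolutely continuous, so $c_{w'}\in\cC$ almost surely.

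To \emph{neutralize} position $j$, replace its instance by the member of the neutral pair that $c_{w'}$ labels $y_j$. Obtain $S_1$ from $S(w')$ by neutralizing every $j<i$ with $\cH_j=\cH_i$. Obtain $S_0$ from $S_1$ by neutralizing $i$ as well. Submit $c_{w'},S_0,S_1$. This is a legal challenge.

\subsection{Summarizing the Classifier}

\paragraph{Inputs:} The classifier $h$ that $L$ computes from the challenge encoding.

\paragraph{Outputs:} A vector $V_h(w)$.

\paragraph{Method:} Let $m_b=\int\sign(b+r)\varphi(r)\,dr$ and
\[
\psi_b(a)=\frac1{\varphi(a)}\int_a^\infty\big(\sign(b+r)-m_b\big)\varphi(r)\,dr .
\]
Draw $N=\lceil4d^2/\gamma\rceil$ independent probes $x_l'\sim\cD'$, with features $u_l'$. Let $\hat\Sigma=\frac1N\sum_lu_l'u_l'^\top$. If $\|\hat\Sigma\|_{\rm op}>2/d$, set $V_h=0$. Otherwise set
\[
V_h(w)=\frac dN\sum_{l=1}^Nh(x_l')\,\psi_{b(x_l')}\big(\ip\xi{u_l'}\big)\,u_l' .
\]
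Lemma~\ref{lem:stein} shows that $|V_h|\le2\sqrt d$.

\subsection{Clipping and Guessing}

\paragraph{Inputs:} The vector $V_h(w)$ and the features $u_1,\dots,u_n$.

\paragraph{Method:} Let $\kappa=\gamma/120$, $\Lambda=90/\gamma$ and $s=\sqrt{2\log(e^2+4n\beta/(\kappa^2d))}$. Define
\[
K=\{v\in\R^m:\ |\ip v{u_j}|\le s(1+|b_j|)\text{ for all }j\in[n]\},
\]
and let $\Pi$ be the Euclidean projection onto $(1+\Lambda)K$. Draw $\zeta\sim N(0,I)$. There are two versions of the attack:
\[
\text{clipped: } Y=\Pi(V_h(w)+\zeta),\ B=(1+\Lambda)s;\qquad
\text{unclipped: } Y=V_h(w),\ B=2\sqrt d .
\]
Use the one with the smaller $B$. In either case $Q=\sigma\ip Y{u_i}/(B(1+|b_i|))$ lies in $[-1,1]$. Guess $S_1$ with probability $(1+Q)/2$.

\section{An Encoder That Beats Subsampling}\label{sec:encoder}

\subsection{Encoder Overview}

The encoder publishes one random direction $\theta\in S^{d-1}$. A record counts against $\theta$ only if $\theta$ misclassifies it by an unusually large margin, so a typical record is irrelevant to almost all plausible directions. An adversarial record can still have a large influence. We deal with this by letting the encoder delete records at a price.

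\subsection{Scoring Directions}

\paragraph{Inputs:} Records $(x_j,y_j)$, represented by $z_j=y_jx_j/|x_j|$, and an error parameter $\eps\le1/8$.

\paragraph{Method:} Let $t=\frac1{10}\sqrt{\min\{d,\log(\eps n)\}}$ and $\tau=\eps t/\sqrt d$. Define
\[
\ell_z(\theta)=(-\ip\theta z-\tau)_+,\qquad H_S=\sum_{z\in S}\ell_z,\qquad f_S=(1-H_S/M)_+,\qquad Z(S)=\int_{S^{d-1}}f_S .
\]
Here $M$ is the expectation of $H_S(\theta)$ when $S$ consists of $n$ Gaussian examples and $\theta$ is at angle $\arcsin\eps$ from the target. By rotation invariance, $M$ does not depend on the target.

\subsection{Deleting Influential Records}\label{sec:delete}

\paragraph{Inputs:} The dataset $S$, an integer $k\ge1$, and numbers $Z_0>0$ and $A\ge1$. Lemma~\ref{lem:volume} fixes these three parameters independently of the data.

\paragraph{Outputs:} A direction $\theta$, or a failure symbol $\bot$.

\paragraph{Method:}
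\begin{enumerate}
\item Let $D(S)=\min\{|T|:T\subseteq S,\ Z(S\setminus T)>Z_0\}$, with $\min\emptyset=\infty$. Continue with probability $\min\{1,(D(S)-2k)_+/k\}$, and otherwise output $\bot$.
\item Let $R_\lambda$ be the largest maximizer of $Z(R)-\lambda|S\setminus R|$ among $R\subseteq S$ with $|S\setminus R|\le2k$. Let $g_S$ be the average of $f_{R_\lambda}$ over $\lambda\in[Z_0/k,\,2Z_0/k]$.
\item Output $\theta$ with density $g_S/\max\{\int g_S,\ Z_0/A\}$, and $\bot$ with the remaining probability.
\end{enumerate}

\subsection{Orienting the Output}\label{sec:orient}

The direction obtained above is close to the target up to sign. To \emph{orient} a classifier $h$, pick one random record from a held-out set, and replace $h$ by $-h$ if $h$ misclassifies it. If $h$ has risk $r$, the oriented classifier has expected risk $2r(1-r)$. Changing one of $n'$ held-out records moves the output by at most $1/n'$ in total variation.

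\section{Conclusion}

The leakage that learning forces on an encoding grows with the dimension of the model. For symmetric linear problems the best general barrier has order $\Gamma(d,n)$, and a single run of the learner suffices to reach it. It remains open to find the exact Gaussian rate for $d\ll\eps n\ll d^4$, and to attain the optimal rate with an efficient encoder.

\begin{thebibliography}{99}\small
\bibitem{carlini} N. Carlini, S. Deng, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, S. Song, A. Thakurta, F. Tram\`er. Is private learning possible with instance encoding? arXiv:2011.05315.
\bibitem{xiao} H. Xiao, G. E. Suh, S. Devadas. Formal privacy proof of data encoding: the possibility and impossibility of learnable encryption. CCS 2024.
\bibitem{maeng} K. Maeng, C. Guo, S. Kariyappa, G. E. Suh. Bounding the invertibility of privacy-preserving instance encoding using Fisher information. NeurIPS 2023.
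\bibitem{hwang} S. Hwang, Y. Li, K. Maeng. Spectrum-aware bounds on invertibility for privacy-enhancing instance encoding. arXiv:2608.23382.
\bibitem{levi} A. Levi, Y. Dagan. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680.
\bibitem{buv} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem{dssuv} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
\bibitem{cwz} T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem{lt} X. Lyu, K. Talwar. Fingerprinting codes meet geometry. STOC 2025.
\bibitem{gkmn} B. Ghazi, R. Kumar, P. Manurangsi, T. Nguyen. Robust and private learning of halfspaces. arXiv:2011.14580.
\bibitem{asz} J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT 2021.
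\bibitem{bp} K. Ball, A. Pajor. Convex bodies with few faces. Proc. Amer. Math. Soc., 1990.
\bibitem{rss} G. Racca, A. Sanyal, V. Singhal. Privacy for free in efficient agnostic halfspace learning. arXiv:2611.05208.
\bibitem{dl} C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
\bibitem{topkis} D. Topkis. Minimizing a submodular function on a lattice. Oper. Res., 1978.
\bibitem{bhs} G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
\bibitem{lrss} E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.
\bibitem{blyz} K. B\"or\"oczky, E. Lutwak, D. Yang, G. Zhang. Affine images of isotropic measures. J. Differential Geom., 2015.
\bibitem{cgs} L. Chen, L. Goldstein, Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
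\bibitem{sidak} Z. \v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc., 1967.
\bibitem{tal} M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.
\bibitem{ledoux} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{hlw} D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Inform. and Comput., 1994.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:general}}

We analyze the attack for a general center $w_0$, under two hypotheses:
\begin{itemize}
\item[(H1)] $\Ex_{\cD'}[uu^\top]\preceq I/d$.
\item[(H2)] For every $c\in\cC$ and $S\sim\cD_c^n$, the expected error of $L(E(S))$ \emph{under $\cD'$} is at most $1/2-\gamma$.
\end{itemize}

For a vector field $F$, write $\dv^*F(w)=\ip{F(w)}\xi-\dv F(w)$. Let $U_h(w)=\Ex_\zeta Y$. Derivatives in $w$ are always taken with $h$, the pairs and the probes held fixed.

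In the \emph{honest experiment}, the mirror pairs are not reweighted, $w\sim N(w_0,I)$ is independent of them, and $h=L(E(S(w)))$. For almost every $w$ we have $\Pr_x[\ip w{u(x)}=0]=0$. The label $y_j$ then selects a uniform member of the $j$th pair, so $S(w)\sim\cD_{c_w}^n$. Expectations in the next three lemmas refer to this experiment.

\begin{lemma}[Accuracy creates divergence]\label{lem:stein}
The field $V_h$ is $4$-Lipschitz, $|V_h|\le2\sqrt d$, and $\Ex\dv^*V_h(w)\ge\gamma d/2$.
\end{lemma}

\begin{proof}
Almost everywhere, $a\psi_b(a)-\psi_b'(a)=\sign(b+a)-m_b$. Thus $\psi_b$ is twice the bounded solution of Stein's equation for the half-line $(-\infty,-b]$. That solution is at most $\sqrt{2\pi}/4$ in absolute value and is $1$-Lipschitz~\cite[Lemma 2.3]{cgs}. So $|\psi_b|\le\sqrt{\pi/2}$ and $|\psi_b'|\le2$. When $\|\hat\Sigma\|_{\rm op}\le2/d$, Cauchy--Schwarz gives $|V_h|\le d\sqrt{\pi/2}\sqrt{2/d}\le2\sqrt d$, and the Jacobian has norm at most $2d\|\hat\Sigma\|_{\rm op}\le4$. On this event,
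\[
\dv^*V_h(w)=\frac dN\sum_lh(x_l')\big(c_w(x_l')-m_{b(x_l')}\big).
\]
The probes are independent of $(w,h)$, and $|m_b|\le|b|\le\gamma$ on them. By (H2), each summand has expectation at least $2\gamma-\gamma$. Each is also at most $2$ in absolute value. Finally, $\Ex\|\hat\Sigma-\Ex\hat\Sigma\|_F^2\le1/N$. By (H1) and Markov's inequality, the event fails with probability at most $d^2/N\le\gamma/4$. Hence $\Ex\dv^*V_h\ge d(\gamma-\gamma/2)$.
\end{proof}

\begin{lemma}[Clipping preserves divergence]\label{lem:clip}
In both versions of the attack, $\Ex\dv^*U_h(w)\ge\gamma d/4$.
\end{lemma}

\begin{proof}
Only the clipped version needs an argument. We first show that a Gaussian vector is close to $K$. Let $g\sim N(0,I)$ be independent of $K$. It violates the $j$th constraint with probability
\[
q_j\le e^{-s^2(1+|b_j|)^2/2}\le e^{-s^2/2}e^{-b_j^2/2}\le\tfrac12 .
\]
\v Sid\'ak's inequality~\cite{sidak} says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $-\log\Pr_g[g\in K]\le2\sum_jq_j$. Talagrand's inequality~\cite{tal} says that $W_2^2(\mu,N(0,I))\le2\,\mathrm{KL}(\mu\,\|\,N(0,I))$. Apply it to the Gaussian conditioned on $K$, and average over the pairs. This gives
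\begin{equation}\label{eq:near}
\Ex\dist(g,K)^2\le4n\beta e^{-s^2/2}\le\kappa^2d .
\end{equation}
The bound applies to both $g=\xi$ and $g=\zeta$.

Next we bound the part removed by clipping. Write $V=V_h(w)$, $R=V+\zeta-\Pi(V+\zeta)$ and $\|R\|_*=\sup_{v\in K}\ip Rv$. For every vector $g$,
\begin{equation}\label{eq:split}
\ip Rg\le\|R\|_*+|R|\dist(g,K).
\end{equation}
Since $R$ is an outer normal to $(1+\Lambda)K$ at the projected point,
\[
(1+\Lambda)\|R\|_*=\ip R{V+\zeta-R}\le\|R\|_*+|R|\rho-|R|^2,\qquad \rho:=2\sqrt d+\dist(\zeta,K).
\]
Therefore $|R|\le\rho$ and $\|R\|_*\le\rho^2/(4\Lambda)$. By \eqref{eq:near}, $\Ex\rho^2\le9d$. Now \eqref{eq:near}, \eqref{eq:split} and Cauchy--Schwarz give
\begin{equation}\label{eq:res}
\Ex\ip Rg\le\frac{9d}{4\Lambda}+3\kappa d=\frac{\gamma d}{20}\qquad\text{for }g\in\{\xi,\zeta\}.
\end{equation}
No independence between $R$ and $g$ is needed here.

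Finally, let $r(v)=\Ex_\zeta[v+\zeta-\Pi(v+\zeta)]$, so that $U_h=V_h-r(V_h)$. The map $r$ is the gradient of the smooth convex function $v\mapsto\frac12\Ex_\zeta\dist(v+\zeta,(1+\Lambda)K)^2$. So its Jacobian $Dr$ is positive semidefinite. Gaussian integration by parts gives $\tr Dr(V)=\Ex_\zeta\ip R\zeta$. Since $\|DV_h\|_{\rm op}\le4$,
\begin{align*}
\dv^*U_h&=\dv^*V_h-\ip{r(V)}\xi+\tr\big(Dr(V)\,DV_h\big)\\
&\ge\dv^*V_h-\Ex_\zeta\ip R\xi-4\,\Ex_\zeta\ip R\zeta .
\end{align*}
Take expectations and apply Lemma~\ref{lem:stein} and \eqref{eq:res}.
\end{proof}

\begin{lemma}[Divergence gives advantage]\label{lem:walls}
The advantage of the attack equals $\dfrac{\sqrt{2\pi}}{8n\beta B}\,\Ex\dv^*U_h(w)$.
\end{lemma}

\begin{proof}
Fix the pairs, labels and probes. For a dataset $S$, let $F_S(w)$ be the average of $U_h(w)$ over $h=L(E(S))$. This is a bounded Lipschitz field. The dataset $S(w)$ is constant on each cell cut out by the walls. Apply the divergence theorem on each cell, with the density of $N(w_0,I)$ as weight, and add the results:
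\begin{equation}\label{eq:flux}
\Ex_{w,h}\dv^*U_h(w)=\sum_{\cH}\varphi(b_\cH)\;\Ex_{w\mid\cH}\sum_{e}\ip{F_{S(w+0e)}(w)}e .
\end{equation}
Here $\cH$ ranges over the distinct walls, $b_\cH=\dist(w_0,\cH)$, and $e$ ranges over the two unit normals of $\cH$. The notation $S(w+0e)$ means the dataset on side $e$ of $w$.

Fix $\cH$ and a generic $w\in\cH$, and let $J=\{i:\cH_i=\cH\}$. Neutralizing all positions in $J$ gives the same dataset $S^\circ$ from both sides. Let $S_0^{i,e},S_1^{i,e}$ be the challenge with index $i\in J$ and $\sigma u_i=e$. These challenges telescope:
\[
\sum_{i\in J}\big(F_{S_1^{i,e}}-F_{S_0^{i,e}}\big)=F_{S(w+0e)}-F_{S^\circ}.
\]
The terms $\ip{F_{S^\circ}}e$ cancel when we sum over the two normals. So \eqref{eq:flux} equals
\begin{equation}\label{eq:sum}
\sum_{i=1}^n\ \sum_{e=\pm u_i}\varphi(b_i)\;\Ex_{w\mid\cH_i}\ip{F_{S_1^{i,e}}(w)-F_{S_0^{i,e}}(w)}e .
\end{equation}

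The advantage is $\frac14(\Ex[Q\mid S_1\text{ encoded}]-\Ex[Q\mid S_0\text{ encoded}])$. The attack picks $(i,\sigma)$ with probability $1/(2n)$. Its reweighting and the denominator of $Q$ contribute the factor
\[
\frac{\omega(b_i)}{\beta B(1+|b_i|)}=\frac{\sqrt{2\pi}\,\varphi(b_i)}{\beta B}.
\]
The advantage is therefore $\sqrt{2\pi}/(8n\beta B)$ times the expectation of \eqref{eq:sum}.
\end{proof}

The attack uses $B\lesssim\min\{\sqrt d,\ \gamma^{-1}\sqrt{\log(2+\beta n/(\gamma^2d))}\}$. Under (H1) and (H2), Lemmas~\ref{lem:clip} and~\ref{lem:walls} thus give
\begin{equation}\label{eq:master}
\text{advantage}\ \ge\ \frac{\gamma d}{16n\beta B}\ \gtrsim\ \Gamma(\gamma^2d,\beta n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The first claim is \eqref{eq:master} with $w_0=0$. A $(0.49,0.01)$-accurate protocol has expected risk at most $0.4951$, which gives the second claim.

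Now suppose $(E,L)$ is $(0.49,\delta)$-accurate. Define an encoder on $2n$ records that computes $h$ from the first half, orients it with the second half (Section~\ref{sec:orient}), and publishes it. Since $2r(1-r)=\frac12-2(\frac12-r)^2$, its expected risk is at most $\frac12-\gamma$ with $\gamma=0.0002(1-\delta)$. So our attack on it has advantage $\alpha=\Omega_\delta(\Gamma(d,n))$.

The challenged position is uniform. Conditioned on its lying in the second half, the advantage is at most $1/(2n)$. Conditioned on the first half, it is therefore at least $2\alpha-1/(2n)$. This conditioned attack can be run against $E$, with the adversary doing the orientation itself. Since $\Gamma(d,n)\ge\sqrt d/n$, the loss $1/(2n)$ is absorbed once $d\ge d(\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
For $\eps\ge1/8$, apply Theorem~\ref{thm:general}. Otherwise take $\gamma=1/4$, and choose the length of $w_0$ so that $\Pr[|b(x)|\le1/4]=8\eps$. The expected error under $\cD'$ is at most $\eps/(8\eps)+0.01\le1/4$, which is (H2).

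By symmetry, $\Ex_{\cD'}[uu^\top]$ has $w_0$ as an eigenvector and is scalar on $w_0^\perp$. The first eigenvalue is at most $1/d$, because we conditioned on that coordinate being small. The others are at most $1/(d-1)$, because the trace is $1$. So (H1) holds with $d-1$ in place of $d$.

For $d\ge3$ the density of $|b(x)|$ is nonincreasing. Each interval $[j/4,(j+1)/4]$ thus has probability at most $8\eps$, and summing over $j$ gives $\beta\lesssim\eps$. Since $\Gamma$ decreases in its second argument, \eqref{eq:master} gives advantage $\gtrsim\Gamma(d,\eps n)$. Also $\beta\gtrsim\eps$, so each probe and the reweighted pair take $O(1/\eps)$ rejection-sampling trials in expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first prove stability, which holds for all datasets and all parameter values. Repeated records are treated as distinct elements.

\begin{lemma}[Stability]\label{lem:stable}
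Adding one record changes the output of the procedure in Section~\ref{sec:delete} by at most $(8A+1)/k$ in total variation.
\end{lemma}

\begin{proof}
Let $S^+=S\cup\{z\}$. Adding records decreases $f_S$ pointwise, so $D(S)\le D(S^+)\le D(S)+1$. The probabilities of continuing thus differ by at most $1/k$. This settles the case $D(S)\le2k$, so assume $D(S)>2k$. For either dataset, every candidate $R$ then has $Z(R)\le Z_0$. Deleting nothing has nonnegative value, so a maximizer deletes at most $Z_0/\lambda\le k$ records.

Since $f_R$ is a convex function of a sum of nonnegative terms, $Z$ is supermodular:
\[
Z(R\cap R')+Z(R\cup R')\ge Z(R)+Z(R').
\]
Let $R$ and $R^+$ be maximizers for $S$ and $S^+$ at the same price $\lambda$. Then $R\cap R^+$ is a candidate for $S$, and $R\cup R^+$ is a candidate for $S^+$. Together they delete as many records as $R$ and $R^+$ do. By supermodularity, both are maximizers. The same argument within one dataset shows that its maximizers are closed under union, so the largest one is well defined. For the largest maximizers we conclude that $R_\lambda\subseteq R_\lambda^+$. Therefore
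\[
\|f_{R_\lambda}-f_{R_\lambda^+}\|_1=Z(R_\lambda)-Z(R_\lambda^+).
\]

Let $v(\lambda)$ and $v^+(\lambda)$ be the optimal values, and put $\Delta=v-v^+$. Using $R_\lambda$ as a candidate for $S^+$, and $R_\lambda^+\cap S$ as a candidate for $S$, shows that $0\le\Delta(\lambda)\le\lambda$. The function $v$ is continuous and piecewise linear, with $v'=-|S\setminus R_\lambda|$ almost everywhere. Thus $Z(R_\lambda)=v-\lambda v'$, and likewise for $S^+$. With $\lambda_0=Z_0/k$, integration by parts gives
\[
\|g_S-g_{S^+}\|_1\le\frac1{\lambda_0}\int_{\lambda_0}^{2\lambda_0}(\Delta-\lambda\Delta')\,d\lambda
\le\frac2{\lambda_0}\int_{\lambda_0}^{2\lambda_0}\Delta\,d\lambda+\Delta(\lambda_0)\le4\lambda_0 .
\]
The map $g\mapsto g/\max\{\|g\|_1,Z_0/A\}$ is $(2A/Z_0)$-Lipschitz in $L^1$. So the last step contributes at most $8A/k$.
\end{proof}

For accuracy, we must show that no deletion of $3k$ records greatly increases $Z$ on a typical dataset. The main tool is the following lemma. From now on $d\ge d_0$, a large absolute constant, and $e$ is a uniform unit vector in $\R^{d-1}$, with first coordinate $e_1$.

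\begin{lemma}[A convex set that is nearly a ball]\label{lem:convex}
Let $W\subseteq\R^{d-1}$ be closed and convex, and suppose it contains the centered ball of radius $r_1>0$. Let $r_2=r_1\exp(2/d)$, and suppose $\Pr[r_2e\in W]\le0.001$. Then for all $\rho>r_2$,
\[
\Pr[\rho e\in W]\le(r_1/\rho)^{d-2}\exp\Big(-\tfrac12\sqrt{d(\rho^2/r_1^2-1)}\Big).
\]
\end{lemma}

\begin{proof}
Let $\alpha=\arccos(r_1/\rho)$ and $\alpha_2=\arccos(r_1/r_2)$. The inequality $\cos x\le\exp(-x^2/2)$ on $[0,\pi/2]$ gives $\alpha_2\le2/\sqrt d$. Let $\mathcal A=\{e:r_2e\notin W\}$.

Suppose $\rho e\in W$. Then $W$ contains the tangent segments from $\rho e$ to the ball. At angle $\phi\le\alpha$ from $e$, these segments reach radius $r_1/\cos(\alpha-\phi)$. This is at least $r_2$ when $\phi\le\alpha-\alpha_2$. So $e$ is at geodesic distance at least $\alpha-\alpha_2$ from $\mathcal A$.

As $d\to\infty$, $\Pr[e_1\ge\sin(3/\sqrt d)]$ tends to $\int_3^\infty\varphi>0.001$. So $\mathcal A$ has at least the measure of a cap of angular radius $\pi/2+3/\sqrt d$. By L\'evy's isoperimetric inequality, caps have the smallest neighborhoods among sets of given measure~\cite[Section 1.1]{ledoux}. Put $\alpha'=\alpha+1/\sqrt d$. It follows that $\Pr[\rho e\in W]$ is zero if $\alpha'\ge\pi/2$, and is otherwise at most $\Pr[e_1\ge\sin\alpha']$.

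The last probability is proportional to $\int_0^{\cos\alpha'}x^{d-3}(1-x^2)^{-1/2}dx$. Substituting $x=y\cos\alpha'$ and comparing with $\alpha'=0$ bounds it by $\cos^{d-2}\alpha'$. By concavity of $\log\cos$,
\[
\cos^{d-2}\alpha'\le\cos^{d-2}\alpha\cdot\exp\big(-(d-2)\tan\alpha/\sqrt d\big).
\]
Since $\tan\alpha=\sqrt{\rho^2/r_1^2-1}$, the lemma follows.
\end{proof}

Fix a unit target $w$, and write $\theta_\perp$ for the projection of $\theta$ onto $w^\perp\cong\R^{d-1}$.

\begin{lemma}[Typical datasets tolerate deletions]\label{lem:volume}
There are absolute constants $A\ge1$ and $a_0>0$ with the following property. Let $d\ge d_0$, $\eps\le1/8$, $\eps n\ge d^4$ and $k=\lfloor a_0\eps nt/d\rfloor$. Then there is $Z_0=Z_0(d,n,\eps)>0$ such that, with probability at least $0.999$ over $S\sim\cD_{c_w}^n$,
\[
Z(S)\ge Z_0/A\qquad\text{and}\qquad\int\Big(1+\frac{|\theta_\perp|}\eps\Big)f_{S\setminus T}\le Z_0\quad\text{for all }T\subseteq S\text{ with }|T|\le3k .
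\]
\end{lemma}

\begin{proof}
For $d_0$ large we have $t\ge1$ and $k\ge1$. Each record $z$ is uniform on the hemisphere where $q:=\ip wz\ge0$. The density of $q$ is $\lesssim\sqrt d$ everywhere and $\gtrsim\sqrt d$ on $[0,1/\sqrt d]$. Because $q\ge0$, each loss $\ell_z(aw+v)$ is nonincreasing in $a$.

\medskip\noindent\emph{Step 1: the expected loss.}
The coordinate $e_1$ has density $p(x)=p(0)(1-x^2)_+^{\nu/2}$, where $\nu=d-4$ and $p(0)\asymp\sqrt d$. Let $G(s)=\Ex(e_1-s)_+=\int_0^\infty xp(s+x)\,dx$. For $v\perp w$ with $|v|=r$,
\[
\mu(a,r):=\Ex_z\,\ell_z(aw+v)=\Ex_q\Big[r_q\,G\Big(\frac{\tau+aq}{r_q}\Big)\Big],\qquad r_q=r\sqrt{1-q^2}.
\]
For $s,x\ge0$ we have $p(s+x)\le p(s)\exp(-\nu sx)$. Hence $-G'(s)\ge\nu sG(s)$ and $G(s)\le p(s)/(\nu s)^2$. When $a\ge0$ and $r\le2\eps$, the argument of $G$ above is at least $t/(2\sqrt d)$. Differentiating gives
\begin{equation}\label{eq:growth}
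r\,\partial_r\mu(a,r)\ge(1+t^2/8)\,\mu(a,r)\qquad(a\ge0,\ 0<r\le2\eps).
\end{equation}

Now let $a\in[0,1]$ and $r\in[\eps/2,2\eps]$, and put $s=\tau/r$ and $x_0=1/(t\sqrt d)$. We have $s+3x_0\le5t/\sqrt d\le1/2$, so $|(\log p)'|\lesssim1/x_0$ on $[s,s+3x_0]$. Therefore
\[
G(s+2x_0)\ge\tfrac12x_0^2\,p(s+3x_0)\gtrsim x_0^2\,p(s)\gtrsim G(s).
\]
The event $q\le rx_0$ has probability $\gtrsim\eps/t$. On it, $r_q\ge r/2$ and $(\tau+aq)/r_q\le(s+x_0)(1+q^2)\le s+2x_0$. Thus
\begin{equation}\label{eq:ratio}
\mu(a,r)\gtrsim\frac\eps t\,r\,x_0^2\,p(s)\gtrsim\frac\eps t\,rG(\tau/r).
\end{equation}
Put $\chi=t^2/(8d)\le1$. Since $M=n\mu(\sqrt{1-\eps^2},\eps)$ and $p(t/\sqrt d)\gtrsim\sqrt d\exp(-t^2)$, the first inequality in \eqref{eq:ratio} also gives
\begin{equation}\label{eq:size}
M\chi\gtrsim n\eps^2d^{-3/2}\exp(-2t^2).
\end{equation}

\medskip\noindent\emph{Step 2: uniform convergence.}
We claim that, with probability at least $0.999$,
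\begin{equation}\label{eq:typical}
|H_S(aw+v)-n\mu(a,|v|)|\le M\chi/8\qquad\text{for all }a\in[\tfrac12,1]\text{ and }v\perp w\text{ with }|v|\le2\eps .
\end{equation}
In this range the loss vanishes unless $q\le4\eps$. So it equals $(-\ip{aw+v/\eps}{\tilde z}-\tau)_+$, where $\tilde z=\mathbf 1[q\le4\eps](qw+\eps z_\perp)$. Here $|aw+v/\eps|\le3$ and $\Ex|\tilde z|^2\lesssim\eps^3\sqrt d$. The function $x\mapsto(-x-\tau)_+$ is $1$-Lipschitz and vanishes at $0$. By symmetrization and Rademacher contraction~\cite[Theorem 4.12]{ledoux}, the expected supremum of the left side of \eqref{eq:typical} is $\lesssim(n\Ex|\tilde z|^2)^{1/2}$. By \eqref{eq:size} and Markov's inequality, the failure probability is
\[
\lesssim d^{7/4}\exp(2t^2)(\eps n)^{-1/2}\le(\eps n)^{7/16+1/50-1/2}.
\]
The exponent is negative, which proves the claim for $d_0$ large. Assume \eqref{eq:typical} from now on.

\medskip\noindent\emph{Step 3: one level set.}
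Fix $y\in[M/2,M]$ and $T$ with $|T|\le3k$. The function $r\mapsto n\mu(\sqrt{1-r^2},r)$ is continuous and equals $M$ at $\eps$. By \eqref{eq:growth}, it is at most $M/2$ at $\eps/2$, and on $(0,\eps]$ it is strictly increasing where positive. So it equals $y$ at a unique $r=r(y)\in[\eps/2,\eps]$. Put $a=\sqrt{1-r^2}$, $r_1=r\exp(-1/d)$ and $r_2=r\exp(1/d)$. Consider the closed convex set
\[
W=\{v\perp w:\ H_{S\setminus T}(aw+v)\le y\}.
\]
By \eqref{eq:growth}, $n\mu(a,r_1)\le y\exp(-\chi)\le y-M\chi/4$. So \eqref{eq:typical} gives $H_S(aw+v)\le y$ whenever $|v|\le r_1$. In particular, $W$ contains the ball of radius $r_1$.

In the same way $y\le(1-\chi/2)\,n\mu(a,r_2)$, and also $n\mu(a,r_2)\ge M/2$. So if $r_2e\in W$, then \eqref{eq:typical} forces $H_T(aw+r_2e)\ge\chi n\mu(a,r_2)/4$. Every record has $q\ge0$, and hence satisfies $\Ex_e\,\ell_z(aw+r_2e)\le r_2G(\tau/r_2)$. Markov's inequality and \eqref{eq:ratio} give
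\[
\Pr_e[r_2e\in W]\le\frac{12k\,r_2G(\tau/r_2)}{\chi n\mu(a,r_2)}\lesssim\frac{kd}{\eps nt}\le a_0 .
\]
Choose $a_0$ so small that Lemma~\ref{lem:convex} applies to $W$.

Write $\theta_\perp=\rho e$. Scale the surface measure so that on each hemisphere it is $\rho^{d-2}(1-\rho^2)^{-1/2}\,d\rho\,de$; the scaling affects only the value of $Z_0$. By monotonicity of the loss along $w$, the set $\{H_S\le y\}$ contains the cap $\{\ip\theta w>0,\ \rho\le r_1\}$. Hence
\begin{equation}\label{eq:inner}
\int\mathbf 1[H_S\le y]\gtrsim r^{d-1}/d .
\end{equation}
We next show that
\begin{equation}\label{eq:outer}
\int(1+\rho/\eps)\,\mathbf 1[H_{S\setminus T}\le y]\lesssim r^{d-1}/d .
\end{equation}
The region $\rho\le r_2$ contributes $\lesssim r^{d-1}/d$. If $\rho>r_2$, then $\ip\theta w\le a$, so $H_{S\setminus T}(\theta)\le y$ implies $\theta_\perp\in W$. By Lemma~\ref{lem:convex}, this region contributes at most
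\[
4r_1^{d-2}\int_{r_1}^1\frac\rho{r_1}\exp\Big(-\tfrac12\sqrt{d(\rho^2/r_1^2-1)}\Big)\frac{d\rho}{\sqrt{1-\rho^2}} .
\]
On $\rho\le1/2$, the substitution $x=\sqrt{\rho^2/r_1^2-1}$ bounds the integral by $2r_1\int_0^\infty x\exp(-x\sqrt d/2)\,dx=8r_1/d$. On $\rho>1/2$, the exponential is at most $\exp(-\sqrt d/(8r_1))\lesssim r_1^2/d$, because $r_1\le1/8$. That part is therefore also $\lesssim r_1/d$. This proves \eqref{eq:outer}.

\medskip\noindent\emph{Step 4: all levels.}
For any dataset $R$ we have $f_R=\frac1M\int_0^M\mathbf 1[H_R\le y]\,dy$. The integrand increases with $y$, so the levels in $[M/2,M]$ account for at least half of $f_R$. Let $Z_1=\frac1{Md}\int_{M/2}^Mr(y)^{d-1}dy$, which depends only on $d,n,\eps$. Integrating \eqref{eq:inner} and \eqref{eq:outer} gives $Z(S)\gtrsim Z_1$ and $\int(1+\rho/\eps)f_{S\setminus T}\lesssim Z_1$. Take $Z_0$ to be a large constant multiple of $Z_1$, and then take $A$ large.
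\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use two protocols.

\emph{Subsampling.} Publish $n_0\le n$ random records. This is $(n_0/n)$-stable. Homogeneous halfspaces have VC dimension $d$, so they can be learned from these records with expected risk $O(d/n_0)$~\cite{hlw}.

\emph{The main protocol with parameter $\eps'\le1/8$.} Shuffle the data. Run the procedure of Section~\ref{sec:delete} on $n'=\lfloor n/2\rfloor$ records, with the parameters that Lemma~\ref{lem:volume} gives for $(d,n',\eps')$. Orient $c_\theta$ using the other records, and publish it. Suppose $d\ge d_0$ and $\eps'n'\ge d^4$. A replacement is a deletion followed by an insertion, so by Lemma~\ref{lem:stable} the encoder is $\alpha$-stable with
\begin{equation}\label{eq:alpha}
\alpha\lesssim\frac1k+\frac1n\lesssim\frac d{\eps'n\sqrt{\min\{d,\log(\eps'n')\}}}.
\end{equation}
On the event of Lemma~\ref{lem:volume} we have $D(S)>3k$ and $\int g_S\ge Z(S)\ge Z_0/A$. So the procedure does not fail, and $\Ex|\theta_\perp|\le A\eps'$. The better of $\pm c_\theta$ has risk $\arcsin(|\theta_\perp|)/\pi\le|\theta_\perp|/2$. Hence, outside an event of probability $0.001$, the expected risk after orientation is at most $A\eps'$.

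\medskip
(a) If $d<d_0$, subsample $O(d/\eps)$ records; in this case $\Gamma(d,\eps n)\asymp d/(\eps n)$. Otherwise use the main protocol with $\eps'=\eps/(200A)$, which is allowed when $C$ is large. By Markov's inequality, the risk exceeds $\eps$ with probability at most $0.006$. The bound \eqref{eq:alpha} is $\lesssim\Gamma(d,\eps n)$.

\medskip
(b) If $\min\{d,n/d\}$ is below a large absolute constant, then $\Gamma(d,n)\asymp d/n$. In this case take the Gaussian problem and subsample $O(d)$ records.

Otherwise let $d_*=\min\{d,\lfloor(n/d)^{1/4}\rfloor\}\ge d_0$. Split the coordinates of $\R^d$ into blocks of sizes $d_j\in[d_*,2d_*]$. Let $\cD$ choose block $j$ with probability $d_j/d$ and return a standard Gaussian vector supported on it. Let $\cC$ consist of the halfspaces $c_w$ for which no block of $w$ is zero. With $u(x)=x/|x|$ we have $\Ex[uu^\top]=I/d$, so the linear dimension is at least $d$.

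In block $j$, keep the first $n_j=\lfloor nd_j/(2d)\rfloor$ records, padding with a fixed record if there are too few. Run the main protocol on them with $\eps'=0.001/A$. Its hypothesis holds because $d_j^3\le8(n/d)^{3/4}$ and $n/d$ is large. By a Chernoff bound, a given block needs padding with probability at most $0.001$. So the expected risk is at most $0.003$ in each block, and hence overall. Markov's inequality gives $(0.49,0.01)$-accuracy.

Changing one input record causes at most two replacements in total among the kept multisets. Because of the shuffle, the encoder of each block depends only on its multiset. Finally, $d_j/n_j\asymp d/n$, and both $d_j$ and $\log(\eps'\lfloor n_j/2\rfloor)$ are $\gtrsim\min\{d,\log(2+n/d)\}$. By \eqref{eq:alpha}, the combined encoder is $O(\Gamma(d,n))$-stable.
\end{proof}

\end{document}
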